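# Identifying Mediated Causal Models from Optimal Policies without Knowing What the Decision Affects

Claude

*Autonomous unpublished manuscript*

## 1 IDENTIFICATION PROOF FOR MEDIATED TASKS

### 1.1 Setup and Assumptions

We want to determine the graph and the conditional probability tables (CPTs) of an environment, including the effects of the agent's own decision, from the agent's optimal policies under distribution shifts. Richens and Everitt [10] did this for tasks in which the decision does not act on the environment. The LearnCID theorem [4, Theorem 1] allows mediation (see also Ceriscioli and Mohan [2]), but with two restrictions. The children of the decision and their CPTs must be supplied in advance, and the decision must be a parent of the utility.

We replace these restrictions by exact graphical criteria. For almost all parameters, and with no prior knowledge of what the decision affects, we prove the following (Corollary 3).

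- If the decision is a parent of the utility, the model is identified if and only if no binary chance node has the utility as its only child.
- If the decision and all chance variables are non-binary, the model is identified if and only if no chance node lies on every directed path from the decision to the utility. The decision need not be a parent of the utility.

Identification here concerns the decisions that are uniquely optimal under some shift. The second criterion covers tasks in which actions matter only through their consequences, which both [4] and [10] exclude. The results of [3, 7, 9] also recover effects of actions, but they vary the agent's goal. Our utility function is fixed.

We write $Pa_X$, $Ch_X$ and $Desc_X$ for the parents, children and proper descendants of $X$. Each chance or decision variable has a finite domain $\mathrm{Im}(X)=\{0,1,\dots\}$ with at least two values. It is *non-binary* if it has at least three.

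**Definition 1** (Causal influence diagram [5]). A *CID* $M=(G,P,u)$ consists of a directed acyclic graph $G$, a CPT for each chance node, and a real function $u$ of $Pa_U$. The nodes of $G$ are the chance nodes $C$, a decision $D$, and a childless utility node $U$.

We regard the CPT of $X$ as a function $P_X(\cdot\mid c,d)$ of all variables that ignores those outside $Pa_X$.

**Definition 2** (Mixtures of local interventions [10]). A *local intervention* $f$ consists of a map $f_X:\mathrm{Im}(X)\to\mathrm{Im}(X)$ for each $X\in C$. Together with $do(D=d)$, it induces the distribution

$$P(c\mid d;f)=\prod_{X\in C}\ \sum_{y:\,f_X(y)=c_X}P_X(y\mid c,d).\tag{1}$$

A *mixture* $\sigma$ is a probability distribution over local interventions, and $P(c\mid d;\sigma)$ is the corresponding average of (1). The mixtures form a simplex $\Sigma$.

Constant maps are hard interventions. As in [4, 10], a shift may also mask inputs, so that the agent sees only a subset $O\subseteq Pa_D$. For a value $o$ of $O$, put

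$$W_d^o(\sigma)=\sum_{c:\,c_O=o}P(c\mid d;\sigma)\,u(c,d).$$

We write $V_d(\sigma)$ for this quantity when $O=\emptyset$. These functions are affine on $\Sigma$. A policy is optimal exactly when, for each $o$, it uses only decisions that maximize $W_d^o(\sigma)$.

**Definition 3** (Oracle and viable decisions). An *optimal policy oracle* returns an optimal policy for each mixture and each mask, breaking ties arbitrarily. A decision is *viable* if it is the unique maximizer of $V_d(\sigma)$ for some $\sigma$.

We work under five assumptions.

**Assumption 1.** The variables, their domains and types, the sets $Pa_D$ and $Pa_U$, and the function $u$ are known.

**Assumption 2.** In the true CID, every chance node is an ancestor of $U$.

**Assumption 3.** An optimal policy oracle for the true CID is available.

These three are also made in [4].

**Assumption 4.** In every CID under consideration, the functions $V_d$ are pairwise distinct.

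This holds for almost all parameters when $D$ is an ancestor of $U$. If $D\in Pa_U$, almost every $u$ enforces it whatever the CPTs are. If $D\notin Pa_U$, some such condition is needed, because a CID in which $D$ has no children fits every oracle.

**Assumption 5.** The true CID has at least two viable decisions.

Otherwise one fixed decision maximizes $V_d$ under every shift. For almost all $u$, Assumption 5 follows from Assumption 9 of [4] by using hard interventions.

When $D\notin Pa_U$, Assumption 5 is automatic. The uniform mixture $\sigma_0$ is an interior point of $\Sigma$ and makes $C$ uniformly distributed, so all decisions tie at $\sigma_0$. By Assumption 4, no difference $V_d-V_e$ with $d\ne e$ can then be nonnegative on all of $\Sigma$.

**Definition 4** (Identification). A *rival* of $M$ is a CID $M'=(G',P',u)$ that has the data of Assumption 1 in common with $M$, satisfies Assumption 4, and shares an optimal policy oracle with $M$. Given a rival, a node $X$ is *recovered* if

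$$P'_X(\cdot\mid c,d)=P_X(\cdot\mid c,d)\quad\text{for all }c\text{ and all }d\text{ viable in }M.$$

We call $M$ *identified* if every chance node is recovered for every rival.

The graph and CPTs of a rival are otherwise arbitrary. Some restriction on $d$ is unavoidable. A decision that is strictly suboptimal under every shift remains so when its CPT rows are slightly perturbed (compare [4, Corollary 3]).

**Definition 5** (Generic CID). The free parameters of a CID are the entries of $u$ and all but one entry of each CPT row. The CID is *generic* if they satisfy no nonzero polynomial equation with rational coefficients.

The zero set of a nonzero polynomial is Lebesgue null [8], and there are countably many such polynomials. Hence almost all CIDs on each graph are generic.

In a generic CID, all CPT entries are positive. Any two rows of a CPT are linearly independent, and so are any three if the node is non-binary. By Assumption 5, the restriction of $P_X$ to viable decisions depends on every parent of $X$. Identification therefore determines all of $G$, including $Ch_D$.

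**Definition 6** (Gates, bottlenecks and direct effects). A chance node $X$ is *gated* if it is not an ancestor of $D$, the set $\{X\}\cup Desc_X$ contains exactly one parent of $U$, and that parent is binary. This parent is the *gate* of $X$.

A *bottleneck* is a chance node that lies on every directed path from $D$ to $U$.

The *direct effect* of $D$ on $X$ is the table of differences $P_X(\cdot\mid c,d)-P_X(\cdot\mid c,e)$.

By Assumption 2, a gate has $U$ as its only child. Conversely, a binary chance node whose only child is $U$ is its own gate.

### 1.2 Proof

Fix a generic $M$ and a rival $M'$. Primes mark quantities computed in $M'$. Graphical terms refer to $G$ unless we say otherwise.

Reading utility differences from points of indifference, and working backwards from $U$, are ideas of [10] that are also used in [4]. The cell geometry in Lemma 1 is familiar from property elicitation [6]. Our rank arguments are in the spirit of those for latent class models [1]. The main new step is the induction in Lemma 5, in which a chance node takes over the role of the decision.

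**Lemma 1.** *Let $L_d$ and $L'_d$, for $d\in\mathrm{Im}(D)$, be affine functions on $\Sigma$, with the $L_d$ pairwise distinct. Suppose that at each $\sigma$ some decision maximizes both families. Let $\mathcal A$ be the set of decisions that uniquely maximize $L$ somewhere. Then there is a graph $\Gamma$ on $\mathcal A$ with these properties.*

1. *A decision $d\in\mathcal A$ maximizes $L$ at $\sigma$ if and only if $L_d(\sigma)\ge L_e(\sigma)$ for all its neighbors $e$.*
2. *For each edge $de$ there is a real $\lambda$ with $L'_d-L'_e=\lambda(L_d-L_e)$.*

*In particular, if $|\mathcal A|\ge2$, every vertex has a neighbor.*

*Proof.* Let $\Sigma_d$ be the polytope on which $d$ maximizes $L$. Points with a unique maximizer are dense. So the cells $\Sigma_d$ with $d\in\mathcal A$ cover $\Sigma$, and each has full dimension. Join $d$ and $e$ when their cells meet in a set of codimension one.

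A facet of $\Sigma_d$ that is not contained in the boundary of $\Sigma$ is covered by the other cells. One of them meets it in codimension one, so the facet lies in $\{L_d=L_e\}$ for a neighbor $e$. These facets cut $\Sigma_d$ out of $\Sigma$, which proves the first property.

In the interior of $\Sigma_d$, the only maximizer of $L$ is $d$. Hence $d$ maximizes $L'$ there, and by continuity on all of $\Sigma_d$. For an edge $de$, the function $L'_d-L'_e$ therefore vanishes on a relatively open subset of the hyperplane $\{L_d=L_e\}$. This proves the second property. □

We next describe the measurements used in the proof. A *slice* $(S,Z,b)$ consists of:

- a set $S\subseteq C$, each node of which has a directed path to $U$ within $S\cup\{U\}$;
- a *control* $Z\in(C\cup\{D\})\setminus S$;
- values $b$ for all remaining variables of $C\cup\{D\}$.

A *route* is a directed path from $Z$ to $U$ whose intermediate nodes lie in $S$. The control *bypasses* $I\in S$ if some route avoids $I$. Let $T_z(f)$ be the expected utility when $Z=z$ and $b$ are imposed and the local intervention $f$ acts on $S$.

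A *test at $I\in S$* is a triple $\tau=(g,a,a')$, where $g$ is a local intervention on $S\setminus\{I\}$ and $a,a'\in\mathrm{Im}(I)$. Identify a value with the corresponding constant map. Let $f^y$ send $y$ to $a$ and all other values of $I$ to $a'$. Define a scalar $R_z(\tau)$ and a vector $K_z(\tau)\in\mathbb R^{\mathrm{Im}(I)}$ by

$$R_z(\tau)=T_z(g,a)-T_z(g,a'),\qquad K_z(\tau)(y)=T_z(g,f^y)-T_z(g,a').$$

Expanding the factor of $I$ in (1) shows that the coordinates of $K_z(\tau)$ sum to $R_z(\tau)$. It also shows that, when $I$ has no parent in $S$,

$$K_z(\tau)=R_z(\tau)\,p_z,\qquad p_z:=P_I(\cdot\mid z,b).\tag{2}$$

The same identities hold in $M'$, with parents taken in $G'$. If $Z$ does not bypass $I$, fixing $I$ cuts every route, so $R_z$ does not depend on $z$.

All these quantities are polynomials in the parameters, with integer coefficients. To show that a minor is nonzero in $M$, it is therefore enough to find one choice of parameters on $G$, a *witness*, at which it is nonzero.

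In a witness, a node *copies* a parent if it deterministically takes that parent's value. The control values under discussion are read as $0,1,\dots$. To *copy along a path* means that each node copies its predecessor, with $u$ doing the same if the path ends at $U$. Unmentioned CPTs are arbitrary, and unmentioned maps in a test are identities. We write $\delta_k$ for the $k$th unit vector.

**Lemma 2.** *Consider tests at $I$ in a slice, and distinct values $z,w$ of the control.*

1. *The function $R_z$ is not identically zero.*
2. *If all nodes of $S$ are non-binary and $Z$ bypasses $I$, then $R_z$ and $R_w$ are linearly independent.*
3. *Suppose all nodes of $S$ are non-binary, a route exists, and $I$ has a parent in $S$. Then the span of the vectors $K_z(\tau)-K_w(\tau)$ contains two linearly independent vectors with coordinate sum zero.*

*Proof.* For the first claim, copy along a path from $I$ to $U$ and take $(a,a')=(1,0)$.

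For the second, choose a route avoiding $I$. Follow a path within the slice from $I$ to $U$ until it first meets the route, at a node $H$. Let $A$ and $B$ be the predecessors of $H$ on the route and on this path. They are distinct.

Copy from $Z$ to $A$ and from $I$ to $B$. Set $H=\mathbf 1[A=B]$, and copy from $H$ to $U$ along the route. If $H=U$, set $u=\mathbf 1[A=B]$. The choices $(a,a')=(0,2)$ and $(1,2)$ give $(R_z,R_w)=(1,0)$ and $(0,1)$.

For the third claim, first suppose that $Z$ bypasses $I$. Extend the last witness by letting $I$ copy a parent $J\in S$. By acyclicity, $J$ either precedes $H$ on the route or has not been used. Fix $k\in\{0,1,2\}$.

- If $J$ is unused, take $g_J\equiv k$ and $(a,a')=(0,2)$.
- If $J$ is on the route, write $\{k,k',k''\}=\{0,1,2\}$. Take $g_J(0)=k$, $g_J(1)=k'$ and $(a,a')=(k,k'')$.

In both cases $K_z-K_w=\delta_k$. So in $M$ the span has dimension at least three, and its zero-sum subspace has dimension at least two.

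Now suppose that $Z$ does not bypass $I$. Every vector $K_z-K_w$ then has sum $R_z-R_w=0$, so a witness of rank two suffices. Choose a route, copy along its part from $I$ to $U$, and take $(a,a')=(1,0)$.

- If the predecessor of $I$ on the route is a node $J\in S$, copy along the rest of the route too. Take $g_J(0)=k$ and $g_J(1)=0$.
- If the predecessor is $Z$, choose a parent $J\in S$ of $I$. It is off the route by acyclicity. Let $I$ copy $J$ when $Z=z$ and equal $0$ otherwise. Take $g_J\equiv k$.

In both cases $K_z-K_w=\delta_k-\delta_0$. The choices $k=1,2$ give rank two. □

**Lemma 3.** *If all chance descendants of $X$ are recovered, every directed path of $G$ from $X$ to a node of $C\cup\{D\}$ is a path of $G'$. In particular, no descendant of $X$ is a parent of $X$ in $G'$.*

*Proof.* The two graphs have the same edges into $D$. The CPT of a recovered node, restricted to viable decisions, depends on each of its parents in $G$. So the edges of $G$ into that node belong to $G'$. The last statement follows because $G'$ is acyclic. □

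Let $C_0$ be the set of chance nodes with a directed path to $U$ that avoids $D$. For $X\in C_0$, let $S_X$ be the set of chance nodes on such paths from $X$, including $X$ itself.

**Lemma 4.** *Let $D\in Pa_U$ and $X\in C_0$, and suppose all chance descendants of $X$ are recovered. If $X$ is not gated, or if $D$ has the same direct effect on $X$ in both models, then $X$ is recovered.*

*Proof.* Let $d$ be viable. Lemma 1 gives another viable decision $e$ with $V'_d-V'_e=\lambda(V_d-V_e)$. Under a hard intervention on all of $C$, both differences equal $u(c,d)-u(c,e)\ne0$. Thus $\lambda=1$.

Consider tests at $X$ in the slice $(S_X,D,b)$, for arbitrary $b$. By Lemma 3, $X$ has no parent in $S_X$ in either graph. The other nodes of $S_X$ are recovered, so $R'_d=R_d$ and $R'_e=R_e$. Put $\varepsilon_d=p'_d-p_d$, and likewise for $e$. Since $K'_d-K'_e=K_d-K_e$, Equation (2) gives

$$R_d(\tau)\,\varepsilon_d=R_e(\tau)\,\varepsilon_e\quad\text{for all }\tau.\tag{3}$$

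Suppose that the direct effects agree or that $X$ is an ancestor of $D$. Then $\varepsilon_d=\varepsilon_e$, by Lemma 3 in the second case. Also $R_d\ne R_e$. For a witness, copy from $X$ to a parent $Y\in S_X$ of $U$ and set $u=Y\cdot\mathbf 1[D=d]$. Equation (3) now gives $\varepsilon_d=0$.

In the remaining case, $S_X$ contains a non-binary parent of $U$ or two parents of $U$. We show that $R_d$ and $R_e$ are linearly independent, which again gives $\varepsilon_d=0$. In the witness, copy along a spanning tree of $S_X$ directed away from $X$.

- *A non-binary parent $Y$.* Set $u=\mathbf 1[Y=0]$ under $d$ and $u=\mathbf 1[Y=1]$ under $e$. If $Y=X$, take $(a,a')=(k,2)$. Otherwise take $(a,a')=(1,0)$, $g_Y(1)=k$ and $g_Y(0)=2$. The choices $k=0,1$ give $(R_d,R_e)=(1,0)$ and $(0,1)$.
- *Two parents $Y_1,Y_2$.* Name them so that $Y_2$ is not an ancestor of $Y_1$. Then $Y_2\ne X$. Set $u=Y_1$ under $d$ and $u=Y_2$ under $e$, and take $(a,a')=(1,0)$. Identity maps give $(R_d,R_e)=(1,1)$. Making $g_{Y_2}$ constant gives $(1,0)$.

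Since $b$ and the viable decision $d$ were arbitrary, $X$ is recovered. □

If $D\notin Pa_U$, all decisions tie under a hard intervention on $C$, so this argument cannot determine $\lambda$. The next proof leaves the scale unknown and moves the control towards $U$ one node at a time.

**Lemma 5.** *Suppose $D\notin Pa_U$, all variables in $C\cup\{D\}$ are non-binary, and $X\in C_0$ is not a bottleneck. If all chance descendants of $X$ are recovered, then so is $X$.*

*Proof.* We prove the following claim by induction on $|S|$.

> Let $(S,Z,b)$ be a slice with $S\supseteq S_X$ in which $Z$ bypasses $X$. Let $\Gamma$ be a graph of minimum degree at least two on a nonempty set of values of $Z$. Assume that every decision occurring in $b$ or as a vertex of $\Gamma$ is viable. Suppose that each edge $zw$ has a number $\lambda\ne0$ with
> $$T'_z-T'_w=\lambda(T_z-T_w).\tag{4}$$
> Then $P'_X(\cdot\mid z,b,s)=P_X(\cdot\mid z,b,s)$ for all vertices $z$ and all values $s$ of $S$.

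Choose $I\in S$ with no $G'$-parent in $S$, and consider tests at $I$.

*Step 1: $I$ has no $G$-parent in $S$.* Fix an edge $zw$. By (4) and the primed form of (2), every vector $K_z(\tau)-K_w(\tau)$ lies in $\mathrm{span}\{p'_z,p'_w\}$. Since $p'_z$ has coordinate sum one, the zero-sum subspace of this span has dimension at most one. Lemma 2(3) therefore excludes a parent in $S$.

Equation (2) now applies in both models. For every edge $zw$ and every test,

$$R'_z\,p'_z-R'_w\,p'_w=\lambda(R_z\,p_z-R_w\,p_w).\tag{5}$$

Summing coordinates gives

$$R'_z-R'_w=\lambda(R_z-R_w).\tag{6}$$

*Step 2: if $Z\in Pa_I$, then for each vertex $z$ there is $\kappa_z\ne0$ with $R'_z=\kappa_zR_z$. If $Z$ also bypasses $I$, then $p'_z=p_z$.*

Suppose $Z$ bypasses $I$. By Lemma 2(2), the right side of (5) spans the plane $\mathrm{span}\{p_z,p_w\}$ as the test varies. This plane must equal $\mathrm{span}\{p'_z,p'_w\}$.

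The vertex $z$ has two neighbors $w_1,w_2$, and the rows $p_z,p_{w_1},p_{w_2}$ are linearly independent. The two corresponding planes meet in the line through $p_z$, and both contain $p'_z$. As $p_z$ and $p'_z$ have sum one, they are equal. This holds at every vertex. Comparing coefficients in (5) then gives $R'_z=\lambda R_z$.

Suppose instead that $Z$ does not bypass $I$. Then $R_z=R_w$, and (6) gives $R'_z=R'_w$. Equation (5) becomes

$$R'_z\,(p'_z-p'_w)=\lambda R_z\,(p_z-p_w).$$

Here $p_z\ne p_w$, and $R_z\ne0$ by Lemma 2(1). Hence $R'_z$ is a nonzero multiple of $R_z$.

*Step 3: the case $I\ne X$.* By Step 1, no path that starts at another node of $S$ and stays in $S$ can enter $I$. So $S\setminus\{I\}$ contains $S_X$, and each of its nodes still has a path to $U$ within it.

Suppose some route avoids both $I$ and $X$. For each value $a$ of $I$, apply the induction hypothesis to $(S\setminus\{I\},Z,(b,a))$ with the same $\Gamma$. This gives the claim.

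Otherwise, a route avoiding $X$ passes through $I$. By Step 1, its first edge is $Z\to I$. Fix a vertex $z$ and consider the slice $(S\setminus\{I\},I,(b,z))$. Its control $I$ bypasses $X$. By Step 2,

$$T'_z(g,a)-T'_z(g,a')=\kappa_z\big(T_z(g,a)-T_z(g,a')\big)$$

for all $g,a,a'$. This is (4) for the new slice and the complete graph on $\mathrm{Im}(I)$. That graph has minimum degree at least two because $I$ is non-binary. Applying the induction hypothesis for each $z$ gives the claim.

*Step 4: the case $I=X$.* This includes the base case $|S|=1$. If $Z\in Pa_X$, Step 2 gives the claim. Otherwise $p_z=p$ does not depend on $z$. Put $\varepsilon_z=p'_z-p$. Subtracting $p$ times (6) from (5) gives

$$R'_z(\tau)\,\varepsilon_z=R'_w(\tau)\,\varepsilon_w.\tag{7}$$

First use tests that hold $S\setminus S_X$ at fixed values. They are the tests of a smaller slice on $S_X$. On them $R'_z=R_z$ and $R'_w=R_w$, because the descendants of $X$ are recovered.

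If $Z$ bypasses $X$ in the smaller slice, Lemma 2(2) and (7) give $\varepsilon_z=0$. If it does not, then $R_z=R_w\ne0$ on that slice, so $\varepsilon_z=\varepsilon_w$. Returning to all tests, (6) and (7) give

$$\lambda(R_z-R_w)\,\varepsilon_z=0.$$

In the full slice $Z$ does bypass $X$, so $R_z\ne R_w$ by Lemma 2(2). Thus $\varepsilon_z=0$, and the claim is proved.

*Applying the claim.* Take $S=C_0$, $Z=D$ and arbitrary $b$. Let $\Gamma$ be the graph that Lemma 1 gives for $V$ and $V'$. The control bypasses $X$ because $X$ is not a bottleneck. Each $\lambda$ is nonzero by Assumption 4 for $M'$. It remains to check the degrees.

Suppose a viable $d$ has at most one neighbor. By Lemma 1, there is $e\ne d$ such that $d$ is optimal wherever $V_d\ge V_e$. Let $e'$ be a third decision. Then $V_d-V_{e'}$ is nonnegative wherever $V_d-V_e$ is, and both vanish at the interior point $\sigma_0$. So they are proportional.

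These two functions are, however, linearly independent. For a witness, copy along a path from $D$ to $U$. Suitable maps at its last chance node give $(V_d,V_e,V_{e'})=(0,1,0)$ and $(0,0,1)$. This contradiction shows that all degrees are at least two, so $X$ is recovered. □

**Lemma 6.** *If $X\in C\setminus C_0$ and all its chance descendants are recovered, then $X$ is recovered.*

*Proof.* Let $A$ be the node set of a directed path from $X$ to some $Y\in Pa_D$, possibly with $Y=X$. No node of $A$ lies in $C_0$. Hence none is a parent of $U$ or of a chance descendant of $D$. Let $N$ be the set of chance nodes that are not descendants of $D$. Mask every input except $Y$, and write $W_d$ for $W_d^o$ at the observation $Y=0$.

We first show that the decisions that uniquely maximize $W$ somewhere are exactly the viable ones. Condition on the local intervention and on the values of $N$, whose distribution does not depend on $d$. This expresses $(W_d(\sigma))_d$ as a nonnegative multiple of $(V_d(\tilde\sigma))_d$ for some mixture $\tilde\sigma$. Conversely, replacing $f_Y$ by the constant $0$ leaves each $V_d$ unchanged and makes $W_d=V_d$. This also shows that the $W_d$ are pairwise distinct.

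Lemma 1 therefore gives viable $d\ne e$ with

$$W'_d-W'_e=\lambda(W_d-W_e).\tag{8}$$

Impose arbitrary values $b$ on $N\setminus A$, apply a local intervention $g$ on $A$, and leave the descendants of $D$ untouched. The chance descendants of $D$ are recovered, since they are descendants of $X$. So is $A\setminus\{X\}$. By Lemma 3, $P'_X$ ignores all these nodes and $D$. Thus, for viable decisions, the sums factor as

$$W_d=q(g)\,v_d,\qquad W'_d=q'(g)\,v_d.$$

Here $q(g)$ and $q'(g)$ are the probabilities of $Y=0$, which do not depend on the decision. The number $v_d$ is the expected utility given $b$, which is the same in both models.

Copying along a path from $D$ to $U$ witnesses $v_d\ne v_e$. Hence (8) gives $q'=\lambda q$, and the choice $g_Y\equiv0$ shows that $\lambda=1$.

Let $\phi(a)$ be the probability of $Y=0$ when $X$ is set to $a$ and the other maps on $A$ are identities. It is the same in both models, and copying along $A$ witnesses $\phi(1)\ne\phi(0)$. Let $g_X$ send $y$ to $1$ and all other values to $0$. Then

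$$q(g)=\phi(0)+P_X(y\mid b)\big(\phi(1)-\phi(0)\big),$$

and the same formula relates $q'$ to $P'_X$. Therefore $P'_X(y\mid b)=P_X(y\mid b)$ for all $y$ and $b$. □

| | $X\in C_0$ | $X\notin C_0$ |
|---|---|---|
| $D\in Pa_U$ | Lemma 4 | Lemma 6 |
| $D\notin Pa_U$ | Lemma 5 | Lemma 6 |

Table 1: The lemma that recovers each chance node in Theorem 1.

**Theorem 1.** *Let $M$ be a generic CID satisfying Assumptions 1–5.*

*(a) Suppose $D\in Pa_U$. If a rival agrees with $M$ on the direct effect of $D$ on each gated node, then every chance node is recovered. In particular, $M$ is identified if no binary chance node has $U$ as its only child.*

*(b) Suppose $D\notin Pa_U$ and all variables in $C\cup\{D\}$ are non-binary. If there is no bottleneck, then $M$ is identified.*

*Proof.* Treat the chance nodes in a reverse topological order of $G$. When $X$ is reached, all its chance descendants have been recovered. The lemma listed in Table 1 then recovers $X$. □

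Part (a) contains Theorem 1 of [4]. Knowing $Ch_D$ and its CPTs supplies the direct effect of $D$ on every chance node, whereas (a) needs it only on gated nodes. The unmediated setting of [10] is the case in which all direct effects are known to vanish.

## 2 NON-IDENTIFIABILITY AT GATES AND BOTTLENECKS

The counterexample given in [4, Theorem 2] to motivate prior knowledge of $Ch_D$ has one binary chance node, whose only child is $U$. We now show that such a node always prevents identification, and that a bottleneck does too.

**Theorem 2.** *Let $M$ be a generic CID satisfying Assumptions 1–5. It is not identified in any of the following cases.*

1. *Some binary chance node has $U$ as its only child.*
2. *There is a bottleneck.*
3. *$D$ is binary, is not a parent of $U$, and has at most two children.*

*In each case there is a continuum of rivals with exactly the same optimal policies as $M$ under all mixtures and masks.*

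*Proof.* In the first case, let $Y$ be the binary node. Let $\gamma(c,d)\ne0$ be the change in $u$ when $Y$ goes from $0$ to $1$. Keep the other CPTs and set

$$P'_Y(1\mid c,d)=P_Y(1\mid c,d)+\frac{t}{\gamma(c,d)}.$$

For small $|t|$ this is a CPT, once the other parents of $U$ are made parents of $Y$. These edges create no cycle.

Given the other variables, the expected utility under $f$ changes by $t(f_Y(1)-f_Y(0))$. Hence $W_d^o(f)$ changes by this number times the probability of $o$. That probability does not depend on $d$, so all differences $W_d^o-W_e^o$ are preserved.

In the second case, let $X$ be a bottleneck and let $Q$ be uniform on $\mathrm{Im}(X)$. For $0<t<1$, set $P'_X=(1-t)P_X+tQ$. By (1),

$$W'^{\,o}_d=(1-t)W_d^o+t\,\widetilde W_d^o,$$

where $\widetilde W$ is computed with $Q$ in place of $P_X$. That replacement removes every edge into $X$, and so cuts every path from $D$ to $U$. Thus $\widetilde W_d^o$ does not depend on $d$. All differences between decisions are multiplied by $1-t$.

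In the third case, write the CPT of each child $X$ of $D$ under the two decisions as $m_X+\eta_X$ and $m_X-\eta_X$. For $0<t<1$, replace $\eta_X$ by $(1-t)\eta_X$. When $W_0^o-W_1^o$ is expanded using (1), only terms of odd degree in the $\eta_X$ survive. With at most two children, these terms are linear. The difference is therefore multiplied by $1-t$.

Each construction preserves the optimal policies and Assumption 4. For $t\ne0$, each changes a CPT at every decision. □

**Corollary 3.** *For almost all CIDs satisfying Assumptions 1–5, the following hold.*

*(a) If $D\in Pa_U$, the CID is identified if and only if no binary chance node has $U$ as its only child.*

*(b) If all variables in $C\cup\{D\}$ are non-binary, the CID is identified if and only if it has no bottleneck.*

*Proof.* Combine Theorems 1 and 2. If $D\in Pa_U$ in part (b), there are neither bottlenecks nor gates, and Theorem 1(a) applies. □

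Cases 1 and 3 of Theorem 2 show that part (b) can fail if either a chance variable or the decision is binary. We do not give a complete criterion for CIDs that have both $D\notin Pa_U$ and a binary variable.

## 3 BINARY VARIABLES AND GENERIC RIVALS

Definition 4 allows finely tuned rivals, such as those built from $u$ in the first case of Theorem 2. If an identification rule only has to be correct for almost all CIDs on each graph, it is enough to exclude generic rivals. In this sense, many CIDs with gates can also be identified without prior knowledge of $Ch_D$.

**Theorem 4.** *Let $M$ be a generic CID satisfying Assumptions 1–5, with $D\in Pa_U$. Suppose that for each gated node $X$, at least two chance parents of $U$ other than its gate are not parents of $X$. Then every chance node is recovered for every generic rival.*

*Proof.* In the induction for Theorem 1(a), only gated nodes need a new argument. Let $X$ be gated, with gate $Y$ and recovered descendants. Let $Z_1,Z_2$ be the two parents of $U$ given by the hypothesis. They lie outside $S_X$.

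Use the decisions $d,e$ and the slice from Lemma 4, with the test $\tau=(\mathrm{id},1,0)$. Choose three assignments $b$ that differ only in $(Z_1,Z_2)$, which takes the values $(0,0)$, $(0,1)$ and $(1,0)$. Let $\Phi$ be the determinant whose three rows are the corresponding values of

$$\big(R_d(\tau),\ R_e(\tau),\ K_d(\tau)(1)-K_e(\tau)(1)\big).$$

In $M$, the rows $p_d$ and $p_e$ are the same for all three assignments. By (2), the third column is a linear combination of the first two, so $\Phi=0$. As shown in Lemma 4, the entries are the same in $M'$. Hence $\Phi'=0$.

Suppose $Z_1$ is a parent of $X$ in $G'$. We construct a witness on $G'$. Let $X$ copy $Z_1$, and copy along a path from $X$ to $Y$ in $S_X$. This path belongs to $G'$ by Lemma 3. Set $u=Y\gamma_D(Z_1,Z_2)$, where $(\gamma_d,\gamma_e)$ equals $(1,0)$, $(0,1)$ and $(1,0)$ at the three assignments.

The rows of the determinant are then $(1,0,0)$, $(0,1,0)$ and $(1,0,1)$. So $\Phi'$ is a nonzero polynomial in the parameters on $G'$, which contradicts the genericity of $M'$.

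Thus $\varepsilon_d$ and $\varepsilon_e$ in (3) do not depend on $Z_1$. Fix the rest of $b$ arbitrarily. The pairs $(R_d(\tau),R_e(\tau))$ at $Z_1=0$ and $Z_1=1$ are linearly independent. For a witness on $G$, copy from $X$ to $Y$ and give $(\gamma_d,\gamma_e)$ the values $(1,0)$ and $(0,1)$ there. Equation (3) at these two assignments gives $\varepsilon_d=0$. □

The number two cannot be lowered to one. Let $D,Y,Z$ be binary parents of $U$, with $D\to Y$ as the only other edge. Choose generic parameters with $u$ close to $\mathbf 1[D=Y]$, so that both decisions are viable. Write $r_d=P_Y(1\mid d)$, and let $\gamma_d(z)$ be the change in $u$ when $Y$ goes from $0$ to $1$. Replace the edge $D\to Y$ by $Z\to Y$, with

$$P'_Y(1\mid z)=\frac{\gamma_1(z)\,r_1-\gamma_0(z)\,r_0}{\gamma_1(z)-\gamma_0(z)}.$$

This is a probability because $\gamma_0(z)<0<\gamma_1(z)$. The quantity $\gamma_d(z)\big(P'_Y(1\mid z)-r_d\big)$ is the same for both decisions, so the optimal policies are unchanged. The change of parameters is an invertible linear map with coefficients rational in $u$. The rival is therefore generic, although it has a different graph.

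**Corollary 5.** *Consider CIDs satisfying Assumptions 1–5 with $D\in Pa_U$. Suppose each chance node has at most $k$ chance parents and $U$ has at least $k+3$. For almost all such CIDs, with any domain sizes, the oracle determines among generic CIDs the whole graph and all CPTs at viable decisions.*

*Proof.* For a gated node $X$, there are at least $k+2$ chance parents of $U$ other than its gate. At most $k$ of them are parents of $X$, so Theorem 4 applies. □
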